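# DIMENSION COLLAPSE AND TIGHT REGRET FOR GREEDY MEAN-REVERTING LINEAR BANDITS VIA RANDOMLY SHIFTED QR ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many directions a greedy Kalman-filter learner keeps exploring in a linear bandit whose parameter reverts to zero at rate $\rho$. We take the action set to be a Euclidean ball in $\mathbb R^d$ and the Gaussian prior to be generic. We show that the actions converge almost surely to a random subspace. Its dimension is at most $\lceil 3/\rho\rceil$, and is of order $\min\{d,1/\rho\}$ at any fixed ratio of observation noise to evolution noise. We find in closed form the threshold on this ratio above which the subspace is a line, and we compute the regret exactly in that phase. For fixed dimension and noise ratio, we also prove that the learner's steady-state regret is of the order of the evolution noise, uniformly in $\rho$. The previous upper bound diverges as $\rho^{-1/2}$. All proofs start from one identity: a round of greedy filtering is a step of the QR algorithm with a random shift.

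**Index Terms**— Linear Bandits, Mean Reverting Process, Kalman Filter, QR Algorithm, Regret Bounds

## 1. INTRODUCTION

A learner in a changing environment must keep collecting information, because what it knows becomes stale. When the dynamics are known, a simple approach is to track the environment with a filter and play the action with the best predicted reward. Meng and Wu [1] propose this rule for linear bandits with a mean-reverting parameter. With equal observation and evolution noise, they bound its steady-state regret by $O(L\sigma_w\sqrt{d/\rho})$. Here $L$ bounds the action norm, $\sigma_w$ is the evolution noise level, and $\rho$ is the reversion rate.

That bound has the same order as the oracle's entire reward, so it does not say whether the rule learns anything. The rule never explores on purpose, yet every noisy reward turns its estimate, and hence its next action. This raises a geometric question: *how many dimensions do its actions span in the long run?*

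We answer this question for the centered process on the ball. Let $\kappa=\sigma_e^2/(L\sigma_w)^2$, where $\sigma_e^2$ is the observation noise variance. For generic priors we prove three results.

- The actions converge to a random subspace of dimension $\Theta_\kappa(\min\{d,1/\rho\})$, although the parameter keeps moving in all $d$ directions (Theorems 1 and 5).
- The subspace is almost surely a line above an explicit threshold $\kappa_c(\rho)$, and almost surely not a line below it (Theorem 2).
- The steady-state regret of the rule is $\Theta_{d,\kappa}(L\sigma_w)$, uniformly in $\rho$ (Theorems 3 and 4).

Our work belongs to the literature on bandits with stochastic dynamics, which includes Brownian and autoregressive arms [4, 5]. Apart from [1], the closest work is by Gornet, Mo and Sinopoli. They study the same rule with finitely many actions, bound its regret, and relate an implicit exploration term to observability [2]. They later add explicit exploration [3]. Greedy rules are known to suffer incomplete learning [6, 7, 8], and to succeed when random contexts supply the exploration [9, 10]. Keller and Rady [11] find two regimes of experimentation, one of them a trap, in a changing two-state market. To our knowledge, the three results above are new. The link between Krylov spaces and the QR algorithm is classical [12]. The proof of Theorem 2 follows a scheme from stochastic population dynamics [13], in which a transverse growth rate is combined with accessibility.

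## 2. PROBLEM FORMULATION

### 2.1. Model and algorithm

Let $d\ge2$. In round $t$ the learner chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le L$ and observes $y_t=x_t^\top\theta_t+\eta_t$. The parameter evolves as
$$\theta_{t+1}=(1-\rho)\theta_t+\xi_t,\qquad \rho\in(0,1).$$
The noises $\xi_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_e^2)$ are independent, with $\sigma_w,\sigma_e>0$. The regret is $r_t=L\|\theta_t\|-x_t^\top\theta_t$, and $R_T=\sum_{t\le T}r_t$. Put
$$a=1-\rho,\qquad q=1-a^2,\qquad \ell=\log(1/a),\qquad \sigma_\infty=\sigma_w/\sqrt q .$$
Then $\rho\le\ell$ and $\rho\le q\le2\ell$. Theorems are stated in the original units. In definitions and proofs we rescale so that $L=\sigma_\infty=1$. The two noise variances then become $q$ and $\nu=\kappa q$, and $L\sigma_w$ becomes $\sqrt q$.

The known prior is $\theta_1\sim\mathcal N(m_1,P_1)$, with $qI\preceq P_1\preceq I$. **We assume that it is generic**, meaning that $m_1,P_1m_1,\dots,P_1^{d-1}m_1$ span $\mathbb R^d$. This excludes only a Lebesgue-null set of priors.

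Let $\mathcal N(m_t,P_t)$ be the law of $\theta_t$ given the earlier rounds, and let $\mathbb E_t$ and $\Pr_t$ condition on those rounds. We often drop the index $t$ and mark round $t+1$ with a prime. Algorithm 1 of [1] plays $x=m/\|m\|$. With $p=x^\top Px$, $s=p+\nu$ and $h=Px/\sqrt s$, the Kalman filter reads
$$m^+=m+h\epsilon,\qquad P^+=P-hh^\top,\qquad m'=am^+,\qquad P'=a^2P^++qI. \tag{1}$$
The innovations $\epsilon_t$ are independent standard normal variables. Our main object is
$$V_\infty=\operatorname{span}\{\text{limit points of }(x_t)\}.$$
It is the smallest subspace $V$ such that $\operatorname{dist}(x_t,V)\to0$.

We record some immediate facts. We have $qI\preceq P\preceq I$, $\|h\|^2\le\|P\|$, $\|P'\|\le\|P\|+q$, and
$$(P^+)^{-1}=P^{-1}+xx^\top/\nu\preceq(1/q+1/\nu)I.$$
Since $m_t=\mathbb E_t\theta_t$, the moments of $\|m_t\|$ are bounded by those of $\|\theta_t\|$, and the Gaussian law of $\theta_t$ tends to $\mathcal N(0,I)$. Given the past, $x^\top m'$ is normal with variance $a^2p^2/s\ge a^2q/(1+\kappa)$. Hence
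$$\Pr\nolimits_t(\|m_{t+1}\|\le y)\le y\sqrt{1+\kappa}/(a\sqrt q). \tag{2}$$
By Borel–Cantelli, $\log\|m_t\|=o(t)$ almost surely.

We write $\langle Z\rangle=T^{-1}\sum_{t\le T}Z_t$. By the *strong law* we mean that martingale differences with bounded second moments have averages tending to zero almost surely.

### 2.2. The filter as a QR iteration

Let $K_j=\operatorname{span}(m,Pm,\dots,P^{j-1}m)$, with orthogonal projection $\Pi_j$ and $\Pi_j^\perp=I-\Pi_j$. Applying Gram–Schmidt to these vectors gives a basis $e_1=x,e_2,\dots,e_d$. In this basis $P$ is tridiagonal, with off-diagonal entries $b_1,\dots,b_{d-1}\in(0,1]$. Define
$$w_j=\|m\|\,b_1\cdots b_j,\qquad W_j=w_0\cdots w_{j-1}=\|m\wedge Pm\wedge\dots\wedge P^{j-1}m\|,$$
$$g=\frac{\sqrt s}{\nu\|m\|},\qquad A=I+g\epsilon P^+,\qquad v_j=\|Ae_1\wedge\dots\wedge Ae_j\|.$$

**Lemma 1.** *Almost surely $A$ is invertible, $K_j'=AK_j$, and*
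$$W_j'=a^{j^2}(\nu/s)^{j-1}v_jW_j\qquad(1\le j\le d). \tag{3}$$
*In particular, genericity is preserved.*

*Proof.* Invertibility fails for at most $d$ values of $\epsilon$. From $P^+x=(\nu/s)Px$ we get $m^+=Am$. Since $h\in K_2$, the matrix $P^+$ is tridiagonal in the same basis, with off-diagonal entries $(\nu/s)b_1,b_2,\dots,b_{d-1}$. Replacing $P$ by $P^+$ therefore preserves $K_j$ and multiplies $W_j$ by $(\nu/s)^{j-1}$. As $A$ commutes with $P^+$, replacing $m$ by $Am$ maps $K_j$ to $AK_j$ and multiplies the volume by $v_j$. The prediction step preserves these spaces and contributes the factor $a^ja^{j(j-1)}$. □

Thus the new basis is the orthogonal factor in a QR factorization of $P^++(g\epsilon)^{-1}I$, up to signs. Also $v_{j+1}/v_j=\operatorname{dist}(Ae_{j+1},AK_j)\ge1/\|A^{-1}\|$, with $v_0=1$. So for $0\le j<d$,
$$w_j'\ge e^{-\omega}w_j,\qquad \omega:=2d\ell+\log(s/\nu)+\log^+\|A^{-1}\|. \tag{4}$$

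The next lemma shows that a very small $w_k$ forces the filter to forget the directions outside $K_k$. For $1\le j<d$, put
$$N_j=\|\Pi_j^\perp(I-P)\Pi_j^\perp\|,\qquad \Gamma=5(1/q+1/\nu)\max\{1,\|A^{-1}\|\}.$$
Note that $1\ge N_1\ge N_2\ge\cdots$.

**Lemma 2.** *(a) We have $b_j^2\le N_j$, $\|\Pi_j'-\Pi_j\|\le\Gamma b_j$, and $N_j'\le a^2N_j+\Gamma b_j$.*

*(b) Let $t_1<t_2$, $\beta>0$ and $1\le k<d$, and let sums run over $t_1\le u<t_2$. If $w_k(t_2)<\beta^k\|m_{t_1}\|e^{-\sum\omega_u}$, then*
$$N_k(t_2)\le a^{2(t_2-t_1)}+\beta\sum\Gamma_u .$$

*Proof.* (a) The first claim follows from a $2\times2$ minor of $I-P\succeq0$. A unit vector of $K_j'$ has the form $Ay$ with $y\in K_j$ and $\|y\|\le\|A^{-1}\|$. Moreover $\|\Pi_j^\perp Ay\|\le|g\epsilon|b_j\|y\|$. Since $g\epsilon A^{-1}=(P^+)^{-1}(I-A^{-1})$, we obtain $\|\Pi_j'-\Pi_j\|\le\frac25\Gamma b_j$. Finally, $I-P'=a^2(I-P+hh^\top)$ and $\|\Pi_j^\perp h\|^2\le b_j^2/\nu$. Hence
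$$N_j'\le a^2N_j+b_j^2/\nu+2\|\Pi_j'-\Pi_j\|\le a^2N_j+\Gamma b_j .$$

(b) By (4), the quantities $\hat w_j(u)=w_j(u)\exp(\sum_{t_1\le i<u}\omega_i)/\|m_{t_1}\|$ are nondecreasing in $u$. On $[t_1,t_2]$ we thus have $\hat w_0\ge1$ and $\hat w_k<\beta^k$. Let $j(u)$ be the least $j$ with $\hat w_j(u)<\beta^j$. Then $1\le j(u)\le k$, the index $j(u)$ is nondecreasing, and $b_{j(u)}(u)<\beta$. Part (a) gives
$$N_{j(u+1)}(u+1)\le N_{j(u)}(u+1)\le a^2N_{j(u)}(u)+\beta\Gamma_u .$$
Iterating proves the claim. □

### 2.3. Auxiliary estimates

For $g>0$ and $\epsilon\sim\mathcal N(0,1)$, define the continuous function $f(g)=\mathbb E\log|1+g\epsilon|$.

**Lemma 3.** *(a) $\Pr(|1+g\epsilon|\le y\max\{1,g\})\le2y$ for $y>0$. The second moment of $\log|1+g\epsilon|-\log^+g$ is bounded uniformly in $g$. In particular, $f$ is bounded below.*

*(b) $f(g)\ge\log g-1$, and $f(\mu g)\ge f(g)+\log\mu$ for $0<\mu\le1$.*

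*(c) $\mathbb E|g\epsilon/(1+g\epsilon)|^{1/2}\le3$.*

*Proof.* The density of $g\epsilon$ at $z$ is at most $\min\{1/(2g),1/(4|z|)\}$. For the tail in (a), use the first bound if $g\ge1$, and the second if $g<1$ and $y\le1/2$. The other tail is controlled by $|1+g\epsilon|\le\max\{1,g\}(1+|\epsilon|)$.

For (b), the function $f(g)-\log g=\mathbb E\log|1/g+\epsilon|$ is nonincreasing, because $|u+\epsilon|$ increases stochastically with $u\ge0$. Its limit is $\mathbb E\log|\epsilon|>-1$.

For (c), we have $|z/(1+z)|\le2$ outside $(-2,-2/3)$. That interval contributes at most $\frac14\sqrt{3/2}\int_{-2}^{-2/3}|1+z|^{-1/2}dz<1$. □

Write $\lambda_1^+\le\dots\le\lambda_d^+$ for the eigenvalues of $P^+$. Applying (a) to each $g\lambda_i^+$ gives
$$\Pr\nolimits_t(\|A_t^{-1}\|>y)\le2d/y. \tag{5}$$
Let $p_*\in(0,1)$ be the fixed point of the $a^2$-contraction $p\mapsto a^2p\nu/(p+\nu)+q$.

**Lemma 4.** *(a) For $t>d$, the $i$-th smallest eigenvalue of $P_t$ is at least $1-a^{2i}$, and $\lambda_i^+\ge1-a^{2(i-1)}$.*

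*(b) $\limsup_t\operatorname{tr}(I-P_t)\le\dim V_\infty$.*

*(c) Repeated play of a unit vector $v$ drives the covariance to $I-(1-p_*)vv^\top$, uniformly in $v$ and the initial covariance. If $V_\infty=\mathbb Rv$, then $P_t$ has the same limit.*

*Proof.* By rank-one interlacing, $\lambda_{i+1}^+$ is at least the $i$-th smallest eigenvalue of $P$. Part (a) follows from (1) by induction.

The covariance update is monotone in $P$, even in $x$, and continuous. For any $n$ actions in a subspace $V$, the covariance lies between the trajectories started from $0$ and from $I$. These are block diagonal, with $V^\perp$-blocks $(1-a^{2n})I$ and $I$. If $V$ is a line, their $V$-blocks are within $a^{2n}$ of $p_*$. Now use uniform continuity of the $n$-step update, and let first $t\to\infty$ and then $n\to\infty$. This proves (b) and (c). □

The volumes $W_j$ cannot grow exponentially. This constrains the average
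$$\Lambda=\langle f(g)+\log(\nu/s)\rangle .$$

**Lemma 5.** *Let $1\le j\le d$, and let $\mu_1,\dots,\mu_j$ be the eigenvalues of the leading $j\times j$ block of $P^+$ in the basis $(e_i)$. Almost surely,*
$$\Big\langle(j-1)\log(\nu/s)+\sum_{i\le j}f(g\mu_i)\Big\rangle\le j^2\ell+o(1), \tag{6}$$
$$\Lambda\le j\ell-\langle\log\det P\rangle/j+o(1). \tag{7}$$

*Proof.* Projection onto $K_j$ gives $v_j\ge\prod_i|1+g\mu_i\epsilon|$. Take logarithms in (3) and sum over rounds. Lemma 3(a), the strong law and $W_j\le\|m\|^j=e^{o(t)}$ give (6).

If $P_{[j]}$ is the leading block of $P$, then $\prod_i\mu_i=(\nu/s)\det P_{[j]}$. Also $\det P_{[j]}\ge\det P$, since $P\preceq I$. Lemma 3(b) now turns (6) into (7). □

## 3. COLLAPSE AND REGRET LOWER BOUND

In this section we establish the limits of greedy exploration. We first bound the dimension of $V_\infty$, then determine when it equals one, and finally bound the regret from below.

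### 3.1. Collapse to a subspace

**Theorem 1.** *For every dimension and all noise levels, the actions almost surely approach, exponentially fast, a random subspace of dimension at most $\lceil3/\rho\rceil$. In particular, $\dim V_\infty\le\lceil3/\rho\rceil$.*

*Proof.* Let $k=\lceil3/\rho\rceil$. We may assume $d>k$. By Lemma 4(a), for $t>d$,
$$-\log\det P_t\le\int_0^\infty-\log(1-e^{-2\ell y})\,dy=\frac{\pi^2}{12\ell}.$$
Taking $j=\lceil1/\ell\rceil\le k$ in (7) gives $\Lambda\le2+\ell+o(1)$.

We next bound volume growth from above. The ratio $v_{k+1}/v_1$ is at most the product of the $k$ largest singular values of $A$. With $z=g\epsilon$, this yields
$$\log\frac{v_{k+1}}{v_1}\le k\log|1+z|+\sum_{i=1}^d\log\Big(1+(1-\lambda_i^+)\Big|\frac z{1+z}\Big|\Big).$$
Lemma 4(a) gives $\sum_i(1-\lambda_i^+)^{1/2}\le1/\rho$. By $\log(1+y)\le\sqrt y$ and Lemma 3(c), the right side has conditional mean at most $kf(g)+3/\rho$. Its conditional variance is bounded by Lemma 3(a). Hence (3) and the strong law give
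$$\begin{aligned}\frac1T\log\frac{W_{k+1}(T+1)}{W_1(T+1)}&\le-(k^2+2k)\ell+k\Lambda+3/\rho+o(1)\\&\le-k\ell-(k\rho-3)(k\rho+1)/\rho+o(1)\le-k\ell+o(1).\end{aligned}$$
Since $w_k^k\le W_{k+1}/W_1$, we obtain $w_k(t)\le e^{-\ell t+o(t)}$.

By (5), $\log\Gamma_t=o(t)$ almost surely. By (5) and the strong law, there is also a constant $C$ such that $\sum_{t_1\le u<t}\omega_u\le C(t-t_1)+o(t)$, uniformly in $t_1\le t$. Choose $\delta\in(0,1)$ with $(C+k)\delta<\ell$. For large $t$, Lemma 2(b) applies with $t_2=t$, $t_1=\lceil(1-\delta)t\rceil$ and $\beta=e^{-\delta t}$. It shows that $N_k(t)$ decays exponentially.

By Lemma 2(a), so do $b_k(t)$ and $\|\Pi_k(t+1)-\Pi_k(t)\|$. The spaces $K_k(t)$ therefore converge exponentially fast, and $x_t\in K_k(t)$. □

When $d>\lceil3/\rho\rceil$, the learner thus abandons a fixed set of directions permanently, however accurate its observations are.

### 3.2. The threshold for collapse to a line

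Define
$$\kappa_c(\rho)=\frac1{(1-a^2)^2}\Big(a^2-\frac a{\sqrt{1+a^2}}\Big),\qquad a=1-\rho .$$

**Theorem 2.** *If $\kappa<\kappa_c(\rho)$, then $\dim V_\infty\ge2$ almost surely. If $\kappa>\kappa_c(\rho)$, then $\dim V_\infty=1$ almost surely and, with $Z\sim\mathcal N(0,I_d)$,*
$$\lim_{T\to\infty}\frac{\mathbb ER_T}T=L\sigma_\infty\Big(\mathbb E\|Z\|-\sqrt{2(1-p_*)/\pi}\Big). \tag{8}$$

*Proof.* **Step 1: the transverse growth rate.** Put $s_*=p_*+\nu$ and $h_*=p_*/\sqrt{s_*}$. The fixed-point equation reads $a^2h_*^2=q(1-p_*)$. Using the same innovations as the filter, define
$$z_1=1,\qquad z_{t+1}=a|z_t+h_*\epsilon_t|,\qquad g_t^*=\sqrt{s_*}/(\nu z_t).$$
In law, $(z_t)$ is the absolute value of a Gaussian autoregression. Its stationary law is that of $|\mathcal N(0,1-p_*)|$, and the ergodic theorem applies to $(z_t,\epsilon_t)$.

In stationarity, $g^*\epsilon$ is a centered Cauchy variable with scale $\gamma=\sqrt{s_*}/(\nu\sqrt{1-p_*})$. The Poisson integral formula gives
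$$\mathbb Ef(\mu g^*)=\tfrac12\log(1+\mu^2\gamma^2)\qquad(\mu>0). \tag{9}$$
Let $M_t=a^3(\nu/s_*)|1+g_t^*\epsilon_t|$. The stationary mean of $\log M_t$ is
$$\chi=-3\ell+\log(\nu/s_*)+\tfrac12\log(1+\gamma^2).$$

Put $y=(1-p_*)/p_*$. The fixed-point equation gives $a^2\nu/s_*=a^2-qy$ and $a^2/(s_*(1-p_*))=q(1+y)^2$. Therefore
$$e^{2\chi}=a^2(a^2-qy)^2+a^4q(1+y)^2=a^4+a^2qy^2 .$$
So $\chi$ has the sign of $y-y_0$, where $y_0=\sqrt{1+a^2}/a$. The same equation gives
$$\kappa q^2=\psi(y):=\frac{a^2/y-q}{1+y}.$$
The function $\psi$ is positive and strictly decreasing on $(0,a^2/q)$, and nonpositive beyond. Moreover $\psi(y_0)=a^2-a/\sqrt{1+a^2}$. Hence $\chi$ has the sign of $\kappa_c-\kappa$.

**Step 2: collapse to a line forces $\chi\le0$.** From (1),
$$\big|\|m'\|-z'\big|\le a\big|\|m\|-z\big|+\|h-h_*x\|\,|\epsilon|. \tag{10}$$
On the event $\dim V_\infty=1$, Lemma 4(c) gives $s\to s_*$ and $\|h-h_*x\|\to0$. Thus $\langle|\|m\|-z|\rangle\to0$, and the empirical law of $g_t$ converges weakly to the stationary law of $g^*$. The two eigenvalues in (6) with $j=2$ tend to $p_*\nu/s_*$ and $1$. Since $f$ is continuous and bounded below, (6) and (9) imply
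$$\log(\nu/s_*)+\tfrac12\log(1+q/a^2)+\tfrac12\log(1+\gamma^2)\le4\ell .$$
The middle term equals $\ell$, so $\chi\le0$. This proves the first assertion.

**Step 3: local attraction when $\chi<0$.** Write $b=b_1$, $N=N_1$ and $\varphi=\|x'x'^\top-xx^\top\|$. The quantities $b=\|\Pi_1^\perp Px\|$, $p$ and $N$ are defined and continuous at all states with $m\ne0$, generic or not. Whenever $m'\neq0$, the following bounds hold with $C=C(\rho,\kappa)$:
$$\varphi\le Cb|\epsilon|/\|m'\|,\qquad \|h-h_*x\|\le C(|p-p_*|+b),$$
$$|p'-p_*|\le a^2|p-p_*|+2\varphi,\qquad N'\le a^2N+Cb+2\varphi,$$
$$w_1'\le a^3(\nu/s)\big(|1+g\epsilon|+C|g\epsilon|\sqrt N\big)w_1. \tag{11}$$
The first four follow from (1). For (11), use the algebraic identity (3) with $j=1,2$, together with $v_2/v_1\le\|Ae_2\|$ and $\|(I-P^+)e_2\|^2\le N+b^2/s\le CN$.

Almost surely, $t^{-1}\sum_{u\le t}\log M_u\to\chi$, while $\log M_t$, $\log z_t$ and $\log(1+|\epsilon_t|)$ are $o(t)$. Fix such an innovation sequence, and fix $0<\delta<\min\{\ell,-\chi\}$. Below, $\Xi$ denotes finite constants that may depend on the sequence, but not on $t$, $\beta$ or the initial state. Suppose that
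$$\big|\|m_1\|-1\big|+|p_1-p_*|+N(1)<\beta^4. \tag{12}$$
We claim that, for small enough $\beta>0$ and all $u$,
$$b(u)\le\beta e^{-\delta u}\qquad\text{and}\qquad\|m_u\|\ge z_u/2 .$$
This holds at $u=1$, since $b(1)\le\beta^2$. Assume it holds for $u\le t$. The bounds above and (10) give, in turn,

- $\varphi_u\le\Xi\beta e^{-\delta u/2}$ for $u<t$;
- $|p_u-p_*|+N(u)\le\Xi\beta e^{-\delta u/2}$ for $u\le t$;
- $|\|m_u\|-z_u|\le\Xi\beta e^{-\delta u/4}$ for $u\le t+1$.

For small $\beta$, the last bound gives $\|m_{t+1}\|\ge z_{t+1}/2$. At each time $u\le t$, the multiplier in (11) is at most $M_u(1+\Xi\sqrt\beta e^{-\delta u/8})$. Hence
$$b(t+1)\le\frac{\Xi\beta^2}{z_{t+1}}\prod_{u\le t}M_u\le\Xi\beta^2e^{-\delta(t+1)},$$
which closes the induction for small $\beta$.

It follows that $\sum_t\varphi_t<\infty$, so $x_tx_t^\top$ converges. Choose a deterministic $\beta$ that is small enough with probability at least $1/2$. Let $U$ be the relatively open set of states satisfying (12). From every state in $U$, collapse to a line has probability at least $1/2$.

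**Step 4: global attraction.** Let $\mathcal S_R$ be the compact set of states with $1/R\le\|m\|\le R$ and $qI\preceq P\preceq I$. Take $n$ large, with $a^{-n}>R$. From any state in $\mathcal S_R$, some value of the first innovation gives $\|m'\|=a^{-n}$. If the next $n$ innovations vanish, the action stays fixed and $\|m\|$ becomes $1$. By Lemma 4(c), the state then lies in $U$.

By continuity and compactness, the probability of reaching $U$ in $n+1$ rounds is bounded away from zero on $\mathcal S_R$. Lévy's zero–one law now shows that $\dim V_\infty=1$ almost surely on the event that $\mathcal S_R$ is visited infinitely often. That event has probability at least $\limsup_t\Pr(1/R\le\|m_t\|\le R)$. By (2) and the moment bounds, this tends to one as $R\to\infty$.

Finally, $\mathbb Er_t=\mathbb E\|\theta_t\|-\mathbb E\|m_t\|$. By Step 2, $\langle\|m\|\rangle\to\sqrt{2(1-p_*)/\pi}$ almost surely. Bounded second moments give convergence in mean, which proves (8). □

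We have $\kappa_c\le0$ exactly when $(1-\rho)^2\le(\sqrt5-1)/2$. So for $\rho\ge0.214$ the learner collapses to a line at every noise level. This range includes the default rate $\rho=0.5$ in [1]. For $\kappa=1$, the transition occurs at $\rho\approx0.149$.

### 3.3. Regret lower bound

**Theorem 3.** *There is $c>0$, depending only on $d$ and $\kappa$, such that the greedy rule satisfies $\liminf_T\mathbb ER_T/T\ge cL\sigma_w$ for all $\rho\in(0,1)$.*

*Proof.* Let $\theta^\perp$ be the component of $\theta$ orthogonal to $x$. Given the past, it is a centered Gaussian vector with total variance $S=\operatorname{tr}P-p\ge q$. Since $r_t\ge\|\theta^\perp\|^2/(2\|\theta\|)$, Cauchy–Schwarz gives, for large $t$,
$$\mathbb Er_t\ge\frac{(\mathbb E\|\theta_t^\perp\|)^2}{2\mathbb E\|\theta_t\|}\ge c\big(\mathbb E\sqrt{S_t}\big)^2 .$$
This settles the case where $q$ is bounded below, so assume that $q$ is small. Put $\delta=1/(100(1+\kappa))$ and $n=\lceil\delta/\sqrt q\rceil$. It suffices to show that, for large $t$,
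$$\Pr(S_{t-1}>\delta\sqrt q)\ge\tfrac14\qquad\text{or}\qquad\Pr(S_{t+2n}\ge\delta\sqrt q/4)\ge\tfrac14 .$$

Suppose the first alternative fails. Since $\operatorname{tr}P^+\le\nu+S$, we have $\|P_t\|\le2\delta\sqrt q$ with probability at least $3/4$. Also $\Pr(\|\theta_t\|\ge0.6)\ge0.8$. Chebyshev's inequality for $\theta_t-m_t$ then shows that
$$E=\{\|P_t\|\le2\delta\sqrt q,\ \|m_t\|\ge1/2\}$$
has probability at least $1/2$.

Condition on a history in $E$, and let $t\le u\le t+2n$. Then $\|P_u\|\le5\delta\sqrt q$. The martingale $a^{t-u}m_u-m_t$ therefore has second moment at most $11\delta^2$. By Doob's inequality, $\|m_u\|\ge\|m_t\|/2\ge1/4$ throughout this interval with probability at least $3/4$. While $\|m_u\|\ge1/4$, (3) gives
$$\mathbb E_u\frac{w_1'}{w_1}\le\frac\nu s\,\mathbb E_u\|A\|\le\frac\nu s+\frac{\|P\|}{\sqrt s\,\|m\|}\le\frac\kappa{1+\kappa}+20\delta=:\vartheta^2<1 .$$
Apply Markov's inequality to $w_1$, killed when $\|m\|$ falls below $1/4$. Together with (5) and a union bound, this shows that with probability at least $1/2$,
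$$b_1(u)\le2\vartheta^n\quad\text{and}\quad\Gamma_u\le q^{-2}\qquad\text{for all }t+n\le u<t+2n .$$
On this event, Lemma 2(a) gives $N_1(t+2n)\le a^{2n}+2n\vartheta^nq^{-2}\le1-nq/4$. Since $S\ge1-N_1$, the second alternative holds. □

## 4. SELF-EXPLORATION AND REGRET UPPER BOUND

We now show that Theorems 3 and 1 are sharp in their dependence on $\rho$. By (3), a large posterior variance makes the volumes $W_j$ grow exponentially. These volumes are at most $\|m\|^j$, so the variance must come down.

### 4.1. Regret bound uniform in the reversion rate

**Theorem 4.** *There is $C<\infty$, depending only on $d$ and $\kappa$, such that the greedy rule satisfies $\limsup_T\mathbb ER_T/T\le CL\sigma_w$ for all $\rho\in(0,1)$.*

*Proof.* Constants depend only on $d$ and $\kappa$. We may assume that $q$ is small, since otherwise $\mathbb Er_t\le\mathbb E\|\theta_t\|$ suffices. Define
$$Y_u=\sum_{i=1}^d\log^+\frac{\max\{1,g_u\lambda_i^+\}}{|1+g_u\lambda_i^+\epsilon_u|}+\log^+\frac{\sqrt q}{\|m_{u+1}\|}.$$
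Then $\log^+\|A_u^{-1}\|\le Y_u$. Lemma 3(a), (2) and Hölder's inequality give $\mathbb E_ue^{cY_u}\le C$. With $n_0=\lceil q^{-1/2}\rceil$, put
$$H_t=1+\max_{n_0\le i<t}\frac1i\sum_{u=t-i}^{t-1}\big(Y_u+\log^+\|m_{u+1}\|\big)\qquad(t>n_0).$$
We claim that there is a constant $C_1$ such that, almost surely, for all large $t$,
$$\|P_t\|\le6z,\qquad\text{where } z=\sqrt q\,e^{C_1H_t}. \tag{13}$$
In Steps 1 to 3, the constants $C$ do not depend on $C_1$.

**Step 1: the last time of small variance.** Fix a large $t$. We may assume $z<1/4$ and $\|P_t\|>z$. Put $n=\lceil4z/q\rceil$ and $t_*=\lceil1/q\rceil+2$, so that $n_0\le n\le t_*-2$. Let $t_0$ be the last time in $[t_*,t)$ with $\|P_{t_0}\|\le z$. If there is none, set $t_0=t_*$. Put
$$t_1=t_0-n,\qquad B=H_t\,(t-t_1+1).$$
Then $B\ge t-t_1\ge\log(1/q)$, and
$$\sum_{u=t_1-1}^{t-1}(Y_u+\log^+\|m_{u+1}\|)\le B.$$
Also $s/\nu=\det P/\det P^+$ and $P'\preceq(2+1/\kappa)P^+$. Telescoping gives
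$$\sum_{t_1\le u<t}\log(s_u/\nu)\le C(t-t_1)+d\log(1/q)\le CB. \tag{14}$$

**Step 2: the volume at time $t_0$ is not too small.** Suppose that $\|P_{t_0}\|\le z$. Then $N_{d-1}(t_0)\ge1-z$, whereas $a^{2n}\le e^{-4z}\le1-2z$. The conclusion of Lemma 2(b), with $k=d-1$, therefore fails on $[t_1,t_0]$ for
$$\beta=\frac z{2\sum_{t_1\le u<t_0}\Gamma_u}\ge e^{-CB}.$$
Its hypothesis must fail too. By (14) and $\|m_{t_1}\|\ge\sqrt q\,e^{-B}$, we get $w_{d-1}(t_0)\ge e^{-CB}$. Since $W_d\ge w_{d-1}^d$, it follows that $W_d(t_0)\ge e^{-CB}$.

In the remaining case $t_0=t_*$. The same bound then holds for large $t$, because $W_d(t_*)>0$ and $B\ge t-t_*$.

**Step 3: the volume grows after time $t_0$.** For $t_0\le u<t$ we have $\|P_u^+\|\ge\|P_{u+1}\|-q\ge z/2$. Also $g_u\ge1/(\sqrt\nu\,\|m_u\|)$. Hence
$$\log|\det A_u|\ge C_1H_t-C-\log^+\|m_u\|-Y_u .$$
Sum the logarithm of (3) with $j=d$. Using (14), Step 2 and $\log W_d(t)\le dB$, we obtain
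$$C_1H_t(t-t_0)\le C_2B=C_2H_t(t-t_0+n+1),$$
where $C_2$ does not depend on $C_1$. Choose $C_1=2C_2$. Then $t-t_0\le n+1$. For large $t$ this rules out $t_0=t_*$, so
$$\|P_t\|\le z+q(n+1)\le6z.$$
This proves (13).

**Step 4: averaging.** We have $H_t\le1+H_t^Y+H_t^m$, where $H_t^Y$ and $H_t^m$ are the maximal averages of the two summands. A Chernoff bound gives
$$\Pr(H_t^Y>y)\le\sum_{i\ge n_0}(Ce^{-cy})^i.$$
So $\mathbb Ee^{6C_1H_t^Y}\le C$ once $q$ is small. By Jensen's inequality, $e^{3C_1H_t^m}$ is at most the maximal average of $(1+\|m_u\|)^{3C_1}$. The Hardy–Littlewood maximal inequality for square-summable sequences gives
$$\sum_{n_0<t\le T}e^{6C_1H_t^m}\le C\sum_{t\le T}(1+\|m_t\|)^{6C_1}.$$
Together with (13) and Cauchy–Schwarz, these bounds yield
$$\limsup_T\mathbb E\langle\|P\|^3\rangle\le Cq^{3/2}.$$
The finitely many exceptional rounds do not matter, since $\|P\|\le1$.

Finally,
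$$r_t=\frac{\|\theta\|}2\,\Big\|\frac{\theta}{\|\theta\|}-\frac m{\|m\|}\Big\|^2\le\frac{2\|\theta-m\|^2}{\|\theta\|}.$$
As $d\ge2$, we have $\mathbb E\|\theta_t\|^{-3/2}\le C$ for large $t$. Hölder's inequality gives $\mathbb Er_t\le C(\mathbb E\|P_t\|^3)^{1/3}$. Averaging and using concavity proves the bound $C\sqrt q$. □

For fixed $d$ and $\kappa$, Theorem 4 removes the factor $\rho^{-1/2}$ from the bound in [1], and Theorem 3 shows that the result is tight. Some condition on the prior is necessary. If $P_1$ is a multiple of the identity, (1) keeps all actions on the line $\mathbb Rm_1$. The coupling (10) then gives the regret (8) for every $\rho$, and this has order $L\sigma_w\sqrt{d/\rho}$. An arbitrarily small perturbation of the prior can therefore reduce the steady-state regret by a factor of order $\rho^{-1/2}$.

### 4.2. The number of explored directions

**Theorem 5.** *Let $\rho\le1/3$ and $D=\min\{d,1/\rho\}$. There is a universal constant $c>0$ such that the greedy rule satisfies*
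$$\dim V_\infty\ge\frac{cD}{1+\kappa}\ \text{ almost surely},\qquad\liminf_T\mathbb E\langle x^\top\theta\rangle\ge\frac{cL\sigma_\infty\sqrt D}{(1+\kappa)^{3/2}} .$$
*Every policy satisfies $\limsup_T\mathbb E\langle x^\top\theta\rangle\le L\sigma_\infty\sqrt D$.*

*Proof.* Put $Q=\langle\|m\|^2\rangle$. From (1),
$$\mathbb E_t\|m'\|^2=a^2(\|m\|^2+\|h\|^2),\qquad\operatorname{tr}(I-P')=a^2\big(\operatorname{tr}(I-P)+\|h\|^2\big), \tag{15}$$
$$\mathbb E_t[m'^\top P'm']\le\|m\|^2p\nu/s+a^2\|h\|^2+q\,\mathbb E_t\|m'\|^2 .$$
Average these relations and apply the strong law. Up to $o(1)$ terms, we obtain
$$a^2\langle\|h\|^2\rangle=qQ,\qquad\langle\operatorname{tr}(I-P)\rangle=Q,\qquad\langle\|m\|^2p^2/s\rangle\le2qQ .$$
Since $p^2/s\ge s-2\nu$, it follows that $\langle s\|m\|^2\rangle\le2(1+\kappa)qQ+o(1)$. Lemma 3(b) and Jensen's inequality now give
$$\Lambda\ge-1-\tfrac12\log\big(2(1+\kappa)qQ+o(1)\big). \tag{16}$$

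Take $j=\min\{d,\lfloor1/(2\ell)\rfloor\}\ge D/6$ and $u=j\ell\le1/2$. For $0<\lambda\le1$,
$$-\log\lambda\le\log^+(u/\lambda)+2(1-\lambda)\log(1/u).$$
This is immediate for $\lambda<u$ and follows from convexity for $\lambda\ge u$. Sum it over the eigenvalues of $P$. By Lemma 4(a), the first terms total at most
$$\frac1{2\ell}\int_0^u\frac{\log(u/y)}{1-y}\,dy\le\frac u\ell=j.$$
Thus (7) gives
$$\Lambda\le\tfrac32+\frac{2Q}j\log\frac1u+o(1).$$
Whenever $Q\le j/4$, comparison with (16) yields $2(1+\kappa)qQ\ge e^{-5}j\ell-o(1)$. Since $q\le2\ell$, we conclude that
$$\liminf_TQ\ge\frac{e^{-5}j}{4(1+\kappa)}\quad\text{almost surely}. \tag{17}$$
Because $\langle\operatorname{tr}(I-P)\rangle=Q+o(1)$, Lemma 4(b) turns (17) into the dimension bound.

For the reward, note that $\mathbb E_t\|m'\|^4\le a^4(\|m\|^2+3)^2$. Together with the moment bound from $\theta_t$, this gives
$$\limsup_t(\mathbb E\|m_t\|^4)^{1/2}\le\min\{3/q,\sqrt{d(d+2)}\}\le3D .$$
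By Hölder's inequality,
$$\mathbb E\langle x^\top\theta\rangle=\mathbb E\langle\|m\|\rangle\ge\frac{(\mathbb EQ)^{3/2}}{(\mathbb E\langle\|m\|^4\rangle)^{1/2}}.$$
Fatou's lemma and (17) prove the reward bound.

For an arbitrary policy, we bound the expected reward by the expected norm of its posterior mean, as in [14]. The first identity in (15) and the bound $\|h\|\le1$ remain valid. Hence $\limsup_t\mathbb E\|m_t\|^2\le\min\{d,1/q\}\le D$. □

Since $\dim V_\infty\ge1$ always, Theorems 1 and 5 give $\dim V_\infty=\Theta_\kappa(\min\{d,1/\rho\})$ for all $d$ and $\rho$. For $\rho\le1/3$ and fixed $\kappa$, the greedy rule also earns a constant fraction of the best achievable reward, uniformly in the dimension.

## 5. CONCLUSION

This paper determined how much greedy Kalman filtering explores in a centered mean-reverting linear bandit on the ball. From a generic prior and at a fixed noise ratio, the rule settles into a random subspace of dimension of order $\min\{d,1/\rho\}$. An explicit threshold decides whether that subspace is a line. In fixed dimension, the rule's regret is of the order of the evolution noise, however slow the reversion.

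The critical case $\kappa=\kappa_c$ and the sharp dependence on $d$ in Theorems 3 and 4 remain open. The proofs also do not cover a nonzero long-term mean, other action sets, or the projected dynamics of [1].
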